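\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\title{A nearly linear lower bound on the geometric rank of three-dimensional matching polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arulselvan and Karch~\cite{AK} proved Padberg's conjecture that the matching polytope of a graph has geometric rank at most one. We show that no constant bound survives when edges are replaced by triples. For infinitely many $n$, we construct a three-dimensional matching instance with $n$ triples, each element lying in exactly two of them, whose matching polytope has geometric rank $\Omega(n/\log n)$. These polytopes are also stable set polytopes of cubic graphs.
\end{abstract}

\section{Preliminaries}

We recall Padberg's rank~\cite{Pa} for a full dimensional integer polytope $P\subseteq\mathbb R^n$. Two facets of $P$ are \emph{adjacent} if they meet in a ridge, that is, in a face of dimension $n-2$. Distances between facets refer to this adjacency.

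\begin{defn}
A set of facet defining inequalities is a formulation of $P$ if its integer solutions are exactly the points of $P\cap\mathbb Z^n$. It is minimal if no proper subset is a formulation. We write $\mathcal F_0$ for the set of facets that occur in at least one minimal formulation.
\end{defn}

\begin{defn}
The rank of a facet is its distance from $\mathcal F_0$. The geometric rank $\rho(P)$ is the largest rank of a facet.
\end{defn}

For a graph $G=(V,E)$, let $P(G)$ be the convex hull of its stable sets. For $a\in\mathbb R^V$, let $h(a)$ be the largest weight $a(S)$ of a stable set $S$. Apart from the inequalities $x_v\ge0$, every facet of $P(G)$ has the form $ax\le b$ with $a\ge0$ and $b>0$.

Fix $b>0$. By polarity, the facets of the second kind correspond to the vertices $a$ of the pointed polyhedron
\[Q=\{a\in\mathbb R^V: h(a)\le b\}.\]
The ridges in such a facet correspond to the edges of $Q$ at $a$. If an edge is bounded, its other end gives the second facet through that ridge.

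\section{Properties of expanders and Boolean functions}

The construction relies on two published theorems.

\begin{thm}[\cite{LPS}]\label{thm:lps}
Let $d=201$ and let $q\equiv1\pmod 4$ be a large prime. One of the groups $H=PSL_2(q)$, $H=PGL_2(q)$ has generators $g_1,\dots,g_d$ such that the graph on $H$ with the edges $\{w,wg_i\}$ is simple and $2d$-regular, has girth at least five, and has second largest eigenvalue at most $2\sqrt{2d-1}$.
\end{thm}

By the usual eigenvalue bound, every set $A$ of at most $|H|/2$ nodes of this graph is left by at least $\frac12(402-2\sqrt{401})|A|\ge180|A|$ edges.

Let $\Omega=\{-1,1\}^M$. For $x\in\Omega$ and a set $Z$ of coordinates, $x^Z$ denotes $x$ with the coordinates in $Z$ negated. A function $\varphi:\Omega\to\{-1,1\}$ is \emph{odd} if $\varphi(-x)=-\varphi(x)$. The \emph{dictators} are the $2M$ functions $\pm x_j$. Let $\delta(\varphi)$ be the fraction of $\Omega$ on which $\varphi$ differs from a nearest dictator.

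\begin{thm}[\cite{FKN}]\label{thm:fkn}
There is an absolute constant $c_0>0$ such that the Fourier coefficients of every odd $\varphi:\Omega\to\{-1,1\}$ satisfy $\sum_{|J|\ge3}\hat\varphi(J)^2\ge c_0\,\delta(\varphi)$.
\end{thm}

We use it through the following standard consequence. A \emph{noise set} is a random set that contains each coordinate independently with probability $1/4$.

\begin{lem}\label{lem:noise}
There is an absolute constant $c_1>0$ such that, for odd $\varphi$, uniform $x\in\Omega$ and a noise set $Z$,
\[\Pr[\varphi(x)\ne\varphi(x^Z)]\ge\tfrac14+c_1\delta(\varphi).\]
For a dictator the probability equals $1/4$.
\end{lem}
\begin{proof}
The probability is $\frac12-\frac12\sum_J2^{-|J|}\hat\varphi(J)^2$. Only sets of odd size contribute, so it is at least $\frac14+\frac3{16}\sum_{|J|\ge3}\hat\varphi(J)^2$.
\end{proof}

\section{Three-dimensional matching polytope and Padberg's conjecture}

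An instance of three-dimensional matching consists of three disjoint sets of elements and a family of triples, each with one element from every set. Its matching polytope is the convex hull of the subfamilies of pairwise disjoint triples.

A 3-edge-colourable cubic graph $G$ gives such an instance. The elements are the edges, and every node contributes the triple of its edges. The matching polytope of this instance is $P(G)$.

For matchings in graphs, Padberg~\cite{Pa} conjectured that $\rho\le1$, and Arulselvan and Karch~\cite{AK} proved it. We know of no published lower bound that grows with the dimension for hypergraphs with edges of any fixed size. Our result is the following.

\begin{thm}\label{thm:main}
There is a constant $c>0$ such that, for infinitely many $n$, some 3-edge-colourable cubic graph $G$ on $n$ nodes has $\rho(P(G))\ge cn/\log n$. Hence the same bound holds for the matching polytope of a three-dimensional matching instance with $n$ triples in which every element lies in exactly two triples.
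\end{thm}

\textit{Note: None of the parameters can be lowered. With pairs in place of triples the rank is at most one by~\cite{AK}. This also covers $P(G)$ for graphs of maximum degree two, which are line graphs. If every element lies in only one triple, the polytope is a cube. We do not know whether $n/\log n$ is the true order of growth.}

\medskip
We begin with two lemmas that hold for every graph. The first keeps a facet out of $\mathcal F_0$.

\begin{lem}\label{lem:zero}
A facet $ax\le b$ of $P(G)$ with $0<a_v\le b/2$ for all $v$ is not in $\mathcal F_0$.
\end{lem}
\begin{proof}
Write $\chi_v$ for the unit vectors. Every formulation contains $x_v\ge0$, since no other facet cuts off $-\chi_v$. Suppose that a minimal formulation contains $ax\le b$. Its other inequalities then have an integer solution $x\ge0$ that is not a stable set. So $x\ge y$ for some $y=\chi_u+\chi_v$ with $u=v$ or $uv\in E$. The point $y$ also satisfies the other inequalities, and $ay\le b$. Since $y$ is not a stable set, this is a contradiction.
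\end{proof}

The second lemma gives a quantity that can drop only slowly as we walk from facet to facet. Let $b>0$, and let $U$ be an open convex set of vectors with $0<a_v\le b/2$ for all $v$. Suppose that on $U$ we have $h=\max(h_1,\dots,h_R)$, where
\[h_\nu=(\text{a linear form})+\tfrac12\sum_{\tau\in\mathcal T_\nu}|\tau|\]
for finite sets $\mathcal T_\nu$ of linear forms. Let $\mathcal T=\bigcup_\nu\mathcal T_\nu$.

Some of the indices $\nu$, at least one, are called \emph{negative}. Some forms are called \emph{special}, and each of these lies in only one $\mathcal T_\nu$. At most $X$ other forms are called \emph{exceptional}. A point $a\in U\cap Q$ is \emph{$t$-good} if, for every negative $\nu$, we have $h_\nu(a)=b$ and at least $t$ special forms of $\mathcal T_\nu$ vanish at $a$.

\begin{lem}\label{lem:walk}
In this setting, assume that
\begin{itemize}
\item[(a)] all $0$-good points lie in a compact set $U_0\subset U$;
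\item[(b)] for every $a\in U$, no linear dependence among the non-exceptional forms of $\mathcal T$ that vanish at $a$ involves a special form;
\item[(c)] there is an $L$-good point.
\end{itemize}
Then $\rho(P(G))\ge L/(R+X+1)$.
\end{lem}
\begin{proof}
Let $y$ be $t$-good and let $F$ be the smallest face of $Q$ containing it. We claim that $F$ is bounded and consists of $t$-good points. For negative $\nu$, the convex function $h_\nu$ attains its maximum over $F\cap U$ at the relative interior point $y$, so it is constant there. Each summand $|\tau|$ is then affine on $F\cap U$, so $\tau(y)=0$ forces $\tau=0$ on $F$. Thus all points of $F\cap U$ are $t$-good. By (a), the set $F\cap U=F\cap U_0$ is both open and closed in $F$, so it equals $F$. This proves the claim. In particular, $Q$ has an $L$-good vertex.

Put $B=R+X+1$. Let $a$ be a $t$-good vertex with $t>B$, and consider any edge of $Q$ at $a$. Choose $y\in U$ in the relative interior of this edge, so close to $a$ that every form of $\mathcal T$ vanishing at $y$ also vanishes at $a$. Let $\mathcal T'$ be the set of forms that vanish at $y$ and lie in some $\mathcal T_\nu$ with $h_\nu(y)=b$.

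For small $z$ in the common kernel of $\mathcal T'$, each of these functions $h_\nu(y+z)$ is affine in $z$. After at most $R$ further linear conditions on $z$ they are all constant, and then $y\pm z\in Q$. As $y$ lies on an edge, the kernel has dimension at most $R+1$. The non-exceptional forms of $\mathcal T'$ therefore have rank at least $|V|-B$.

By (b), the special forms that vanish at $a$ and are not in $\mathcal T'$ are independent modulo these. So there are at most $B$ of them. For every negative $\nu$, at least $t-B>0$ special forms of $\mathcal T_\nu$ thus lie in $\mathcal T'$. They lie in no other $\mathcal T_{\nu'}$, so $h_\nu(y)=b$. Hence $y$ is $(t-B)$-good. By the claim, the edge is bounded and its other end is $(t-B)$-good.

It follows that every facet at distance less than $L/B$ from the $L$-good vertex is given by a point of $U$. By Lemma~\ref{lem:zero}, none of these facets is in $\mathcal F_0$.
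\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We build a weighted cubic graph whose nearly optimal stable sets fall into a constant number of classes, one for each dictator. Within a class only independent local exchanges are possible, and these supply the forms $\tau$. The exchanges in half of the classes confine the weights, which gives (a). Every other class has $\Omega(n/\log n)$ special exchanges. Each of them is slightly inconsistent with the confining ones, which gives (b).

Several devices come from hardness reductions: even cycles as variables~\cite{GJ}, expanders that keep copies consistent~\cite{PY}, and the long code with its noise test~\cite{BGS,KKMO}.

Put $\Lambda=10d$, $k=20\Lambda$ and $D=3(k+d+2)$, and note that $D$ is odd. Fix a large integer $m$, and let $q\equiv1\pmod{4m}$ be a prime that is large in terms of $m$. Until Step 7, $O(\cdot)$ hides only absolute constants and $o(\cdot)$ refers to $m\to\infty$.

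Let $H$ be as in Theorem~\ref{thm:lps} and let $N=|H|$. The group has an element $g$ of order $q$ and a cyclic subgroup $\Gamma$ of order $m$. By left multiplication, $\Gamma$ acts freely on $H$ and on the cosets $w\langle g\rangle$. \emph{Every choice below is made for one member of each $\Gamma$-orbit and copied to the others.}

\medskip
\textbf{Step 1: The base graph $G_0$.}
For each $w\in H$ take a cycle on \emph{heavy} nodes $(w,i)$, $0\le i<D$. We call it the \emph{wire} $w$, and we call $i$ a \emph{position}.

The other nodes are called \emph{lights} and come in $D/3$ families. A family is given by an element $\theta\in H$ and three positions $i_1,i_2,i_3$. For each $w\in H$ it has one light, adjacent to $(w,i_1)$, $(w\theta,i_2)$ and $(w\theta^2,i_3)$. These nodes are the first, second and third \emph{contact} of the light, and $w$ is its \emph{home}. The families are as follows.
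\begin{itemize}
\item There are $d+2$ families of \emph{links}, with $\theta=g_1,\dots,g_d,g,g$. They take the even positions $14,16,\dots,6d+24$ in consecutive triples. All other positions are called \emph{free}.
\item There are $k$ further families, with $\theta=g,g^2,\dots,g^k$. Their first positions are $1,3,\dots,2k-1$. The family with first position $11$ has second position $12$. The unused positions are shared out so that every family has one position in each residue class modulo $3$.
\end{itemize}
The graph $G_0$ is cubic. Give the wire edge from position $i$ to $i+1$ the colour $i+2$, and the edge from position $i$ to its light the colour $i$, both modulo $3$. This is a proper edge colouring.

Two wires share at most $10$ lights. At most three come from the $g_i$, at most four from the two families of links with $\theta=g$, and at most three from the remaining families. Wires that share a light are called \emph{neighbours}.

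\medskip
\textbf{Step 2: The graph $G$.}
The \emph{labels} are the $M=2m$ members of $\Gamma\times\{-1,1\}$. The group $\Gamma$ acts on the first entry, and the second entry is the \emph{sign} $\sigma(j)$ of the label $j$. We index the coordinates of $\Omega$ by the labels and call the points of $\Omega$ \emph{sheets}.

In Step 5 we shall put a set $C(u)$ of labels on every heavy node $u$ of $G_0$. It will be empty on the first two contacts of every link. A light \emph{carries} the labels on its contacts.

The graph $G=(V,E)$ has the node set $V(G_0)\times\Omega$. With the convention $(w,i+D,x)=(w,i,-x)$, we join $(w,i,x)$ to $(w,i+1,x)$. For every light $p$ and each of its contacts $u=(w,i)$, we join $(p,x)$ to $(w,i,(-1)^ix^{C(u)})$. Then $G$ covers $G_0$, so it is cubic and 3-edge-colourable. It has $n=\frac43DN2^M$ nodes. For a link $p$, the neighbours of $(p,x)$ over the first two contacts both lie in the sheet $x$.

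Over each wire and each pair $\{x,-x\}$ lies a cycle of length $2D$, called a \emph{ring}. For odd $\varphi$, the set
\[T_\varphi=\{(w,i,x):\varphi(x)=(-1)^i\}\]
contains every second node of each ring. Moreover,
\begin{equation}\label{eq:nb}
\text{the neighbour of $(p,x)$ over the contact $u$ lies in $T_\varphi$}\iff\varphi(x^{C(u)})=1.
\end{equation}

A \emph{form at the wire $w$} is a linear form $\tau$ in variables $z_i$ and $c_i$. For a sheet $x$ it gives a form $\tau^x$ on $\mathbb R^V$: we read $z_i$ as the weight of $(w,i,x)$, and $c_i$ as the weight of the light adjacent to this node.

\medskip
\textbf{Step 3: Gadgets.}
A \emph{gadget} at a wire $w$ is a pair $(J,A)$. Here $J$ is an interval of integers, read as positions modulo $D$, whose size is odd and at most $2k-1$, and $A\subseteq J$. The positions at even distance from the ends of $J$ are \emph{plus} positions, and the others are \emph{minus} positions. Each gadget has one or two \emph{options} $I\subseteq J$, with the \emph{gain}
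\[\gamma_I=\sum_{i\in I\text{ plus}}\bigl([i\in A]\,c_i-z_i\bigr)-\sum_{i\in I\text{ minus}}\bigl([i\in A]\,c_i-z_i\bigr),\]
where $[i\in A]$ is $1$ if $i\in A$ and $0$ otherwise. We use three kinds of gadgets.
\begin{itemize}
\item \emph{Fixed gadget.} The set $A$ consists of $\Lambda+1$ free plus positions, including both ends of $J$. The only option is $J$.
\item \emph{Slide.} There is a fixed gadget $(J',A)$, and $J$ extends $J'$ by two positions at one end. The options are $J'$ and $J$.
\item \emph{Switch.} Here $J\subseteq[1,2k-1]$, $|J|\ge k$, and the ends of $J$ are odd and lie in $A$. The set $A$ has at most $\Lambda+2$ odd members and at most one even member. An even member must have at least three members of $A$ on each side. The options are $\emptyset$ and $J$.
\end{itemize}
A slide or switch \emph{realizes} the difference of its two gains.

Every form $z_i-z_{i+1}$ is realized, up to sign, by a slide both of whose options are intervals of fixed gadgets. Indeed, one of the pairs $\{i-1,i+1\}$ and $\{i,i+2\}$ consists of free positions. Take it as the two right ends in the first case and as the two left ends in the second. As the common other end, take a free position at distance about $k$. The interval of a switch is also the interval of a fixed gadget.

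To \emph{install} a gadget with the label $j$, do the following for each $i\in J$. Let $u=(w,i)$ and let $p$ be the light at $u$.
\begin{itemize}
\item If $i\in A$, put $j$ on $u$ when $i$ is plus, and do nothing when $i$ is minus.
\item If $i\notin A$ and $u$ is the third contact of a link, put $j$ on $u$ when $i$ is minus, and do nothing when $i$ is plus.
\item Otherwise put $j$ on one other contact of $p$, namely the third if $p$ is a link.
\end{itemize}
No label goes on the first two contacts of a link. Step 5 will ensure the following for every label $j$.
\begin{itemize}
\item[(P)] Each light carries $j$ on at most one contact. Its three wires hold at most one gadget labelled $j$ in total. If there is such a gadget, the light carries $j$ only as that gadget prescribes.
\end{itemize}

Let $f=\pm x_j$, and consider a ring over a wire with a gadget $(J,A)$ labelled $j$. Call a node of the ring \emph{active} if the two other neighbours of its light are outside $T_f$. By~\eqref{eq:nb} there are three possibilities. If the light does not carry $j$, the node is active exactly when it is outside $T_f$. If $j$ is on the node's own contact, it is active exactly when it is in $T_f$. If $j$ is on another contact, it is not active.

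The ring contains two antipodal copies of $J$. In exactly one of them, the \emph{working copy}, the plus positions lie in $T_f$. The installation rule gives:
\begin{itemize}
\item[(A1)] in the working copy, the active nodes are those of $A$;
\item[(A2)] outside the two copies, the active nodes are those not in $T_f$;
\item[(A3)] in the other copy, at most $d+2$ nodes of $T_f$ are active.
\end{itemize}

An \emph{$f$-set} is obtained from $T_f$ as follows. In every working copy of every gadget labelled $j$, take the symmetric difference with one option. Then add all lights that have no neighbour in the set. Every $f$-set is stable. Let $h_f(a)$ be the largest weight of an $f$-set.

By (P), the choices of options do not interact. By (A1), the option $I$ in the sheet $x$ changes the weight by $\gamma_I^x$. So $h_f$ has the shape required in Lemma~\ref{lem:walk}, and $\mathcal T_f$ consists of the forms realized in the working copies. Every copy is working for exactly one of $f$ and $-f$. Writing $\bar a(p)=\sum_xa(p,x)$, we obtain
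\begin{equation}\label{eq:pair}
h_f(a)+h_{-f}(a)=a(V)-\sum_{p\text{ carrying }j}\bar a(p)+\sum_{\substack{\text{gadgets}\\ \text{labelled }j}}\ \sum_{x\in\Omega}\max_I\gamma^x_I(a).
\end{equation}

\medskip
\textbf{Step 4: Weights and forms.}
Cut each coset $w\langle g\rangle$ into \emph{blocks} $w_1,\dots,w_s$, where $w_{i+1}=w_ig$ and $3\log_2N\le s\le7\log_2N$. For each block put $\varepsilon=2^{2-s}\le4/N^3$.

Let $r_w$ be the light at position $1$ of the wire $w$. Within a block we write $r_i$ for $r_{w_i}$, and $y_i,y_i'$ for the lights at positions $7$ and $9$ of $w_i$. We write $e_i,\ell_i$ for the two links with $\theta=g$ and home $w_i$. Their second contacts are on $w_ig$.

The weight vector $a^0$ is the same in all sheets. Heavy nodes have weight $\Lambda$. Lights have weight $1$, except that
\[a^0(\ell_i)=1+2^{1-i}\quad(1\le i<s),\qquad a^0(y_i)=a^0(y_i')=1+2^{1-i}\quad(1<i<s),\]
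and $a^0(y_s)=1+\varepsilon$. Let $a^1$ be obtained from $a^0$ by giving every $y_s$ the weight $1$. Put
\[b=h(a^1),\qquad U=\{a:\|a-a^0\|_1<1\}.\]
For large $q$, we have $a^1\in U$, and $0<a_v\le b/2$ throughout $U$.

\textit{Test lights.} In the family with first position $11$, greedily choose at least $N/5$ \emph{test lights}, no two of which touch the same wire. Let $\mathcal Z$ be the family of label sets in which the number of labels of each sign is within $m^{2/3}$ of $m/4$. A noise set lies in $\mathcal Z$ with probability $1-o(1)$. As $N$ is large, we can assign a set $Z_p\in\mathcal Z$ to each test light $p$ with two properties. Every member of $\mathcal Z$ is used, and the distribution of $Z_p$ over the test lights is within total variation distance $o(1)$ of that of a noise set.

\textit{Couplers.} Regard a link as an edge between the blocks of its first two contacts. The resulting graph on the blocks is connected. Take a spanning tree of its quotient by $\Gamma$. Its preimage is a forest with $m$ components, whose links we call \emph{forest couplers}. Add at most $m-1$ orbits of links to connect these components. For each $Z\in\mathcal Z$, add also the orbit of one test light with $Z_p=Z$. The added lights are the \emph{extra couplers}. Their number is bounded in terms of $m$.

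\textit{Basic forms.} Let $O_1=\{1,3,\dots,2k-1\}\setminus\{7,9\}$. The \emph{basic forms} at a wire are the forms $z_i-z_{i+1}$ with $0\le i<D-1$, and the forms realized by the switches with $A\subseteq O_1$ and $|A|=\Lambda$. They vanish exactly when all $c_i$ with $i\in O_1$ equal $c_1$ and all $z_i$ equal $\Lambda c_1$.

\textit{Further forms.} We let the name of a light stand for its weight and list the following forms.
\begin{itemize}
\item[(i)] $p-r_w$ at $w$, for every light $p$ with home $w$ and $a^0(p)=1$ whose first position is not in $O_1$.
\item[(ii)] $e_{i-1}-r_i$ at $w_i$, for $1<i\le s$.
\item[(iii)] $\ell_1-2r_1$ at $w_1$, and $y_i-\ell_i$, \ $y_i'-\ell_i$, \ $y_i+y_i'-\ell_{i-1}-r_i$ at $w_i$, for $1<i<s$.
\item[(iv)] $p-r_w$ at $w$, for every coupler $p$ whose second contact is on $w$.
\item[(v)] $y_s-\ell_{s-1}$ and $y_s-r_s$ at $w_s$.
\end{itemize}
Up to sign, each of them is $\sum_{i\in Y}c_i-\sum_{i\in Y'}c_i-\kappa c_1$. Here $Y\subseteq\{7,9\}$, the set $Y'$ is empty or consists of one even position in $[12,6d+24]$, $|\kappa|\le2$ and $|Y|-\kappa\le2$. Consider the switch with $J=[1,2k-1]$ whose set $A$ consists of $Y$, $Y'$ and $\Lambda-\kappa$ members of $O_1$, including the first three and the last three. Its gain $\gamma_J$ equals the displayed form modulo the basic forms. We replace each listed form by this gain.

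Let $\eta$ and $\zeta$ be the forms so obtained from $y_s-\ell_{s-1}$ and $y_s-r_s$. The basic forms and those obtained from (i)--(iv) are called \emph{ordinary}. The ordinary forms vanish at both $a^0$ and $a^1$, while
\begin{equation}\label{eq:values}
\eta(a^0)=0,\qquad\zeta(a^0)=\varepsilon,\qquad\eta(a^1)=-\varepsilon,\qquad\zeta(a^1)=0.
\end{equation}
The difference $\eta-\zeta$ involves only lights. For Lemma~\ref{lem:walk}, the special forms are the $\zeta^x$. The exceptional forms are the $\tau^x$ with $\tau$ of type (iv) for an extra coupler.

\textit{Cells.} The \emph{cell} of a block and a sheet $x$ consists of the nodes $(w,i,x)$ with $w$ in the block and $0\le i<D$, and of the lights of $G$ whose first contact is one of these nodes. The cells partition $V$. Every form $\tau^x$ that is not of type (iv) involves only one cell. A form of type (iv) involves, in addition, a copy of its coupler.

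Fix a cell and $a\in U$. Let $\Delta$ be the sum of $|\tau^x(a)|$ over the ordinary forms at the wires of the block. Summing the errors in (i) and (ii) along the block gives $r_i=r_1+O(\Delta)$. By (iii), the numbers $\xi_i=\ell_i-(1+2^{1-i})r_1$ satisfy $\xi_1=O(\Delta)$ and $2\xi_i=\xi_{i-1}+O(\Delta)$. Hence $\xi_i=O(\Delta)$ for all $i<s$. Since $r_1<2$, there is an absolute integer constant $K_0$ such that
\begin{align}
|\eta^x(a)-\zeta^x(a)|&\le2\varepsilon+K_0\Delta,\label{eq:gap}\\
|a(v)-r_1a^0(v)|&\le K_0\bigl(\Delta+|\eta^x(a)|\bigr)\quad\text{for all $v$ in the cell.}\label{eq:cell}
\end{align}
Put $K=3K_0+1$.

\medskip
\textbf{Step 5: Choosing the labels.}
Give the dictators $\pm x_j$ the sign $\sigma(j)$. Those of sign $-1$ are the negative indices of Lemma~\ref{lem:walk}. We arrange that $\Phi=\sum_f\sigma(f)h_f$ satisfies
\begin{equation}\label{eq:phi}
\Phi=\sum_{x\in\Omega}\Bigl(K\sum_{\tau\text{ ordinary}}|\tau^x|+\sum_{\text{blocks}}\bigl(2|\eta^x|-\max(0,\zeta^x)+2\eta^x-2\zeta^x\bigr)\Bigr).
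\end{equation}
The terms $a(V)$ in~\eqref{eq:pair} cancel in $\Phi$. What a gadget contributes depends only on the sign of its label, so we first choose the gadgets and their signs.

For each ordinary $\tau$, take $2K$ positive copies of the gadget that realizes it. For each nonempty option of that gadget, take $K$ negative fixed gadgets on the interval of the option. Since $2\max(\gamma,\gamma')-\gamma-\gamma'=|\gamma-\gamma'|$, these gadgets contribute $K\sum_x|\tau^x|$, up to integer multiples of the sums $\bar a(p)$. Do the same for each $\eta$, with $2$ in place of $K$. For each $\zeta$, take a single negative copy of its switch. Thus each special form lies in only one $\mathcal T_f$.

Every wire now has $O(1)$ gadgets, and~\eqref{eq:phi} holds up to a term $\sum_p\kappa_p\bar a(p)$ with integers $\kappa_p=O(1)$. For each light $p$ that is not a test light, we cancel this term by $|\kappa_p|$ \emph{plugs}. A plug is a further label, of the same sign as $\kappa_p$, put on the third contact of $p$. We regard it as located at the home of $p$.

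Next we give labels of the prescribed signs to all gadgets and plugs, subject to two rules.
\begin{itemize}
\item Two of them get different labels if their wires are equal, are neighbours, or have a common neighbour.
\item Let a gadget lie at one of the wires of a test light $p$. If installing it puts its label on the first or second contact of $p$, the label is taken from $Z_p$. Otherwise it is taken from outside $Z_p$.
\end{itemize}
This can be done greedily, orbit by orbit. The members of one orbit get different labels automatically. The first rule excludes $O(1)$ labels, and the second leaves at least $m/5$ of each sign.

Finally, consider a test light $p$. Put the labels of $Z_p$ that it does not yet carry on its second contact. Its first two contacts $u_1,u_2$ then satisfy
\begin{equation}\label{eq:test}
C(u_1)\,\triangle\,C(u_2)=Z_p.
\end{equation}
The coefficient of $\bar a(p)$ in $\Phi$ is now wrong by an integer of size $O(m^{2/3})$. Correct it by putting that many \emph{padding labels} of the suitable sign on the third contact. Choose them outside $Z_p$ and different from the labels of the gadgets at the wires of $p$. Now (P) and~\eqref{eq:phi} hold, and $G$ is completely defined.

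\medskip
\textbf{Step 6: On $U$ we have $h=\max_fh_f$.}
Let $S$ be a stable set that is not an $f$-set for any dictator $f$. It suffices to find a stable set $S'$ with $a^0(S')\ge a^0(S)+1$, for then $a(S')>a(S)$ for all $a\in U$. A \emph{centre} for $f=\pm x_j$ is a wire with a gadget labelled $j$.

\medskip
\textit{Case 6a: For some dictator $f$, the set $S$ agrees with $T_f$ on all rings that are not over centres.}

We may assume that no light can be added to $S$. By (P), the rings over the centres contribute independently. On one of them the difference $S\triangle T_f$ is not an option. Let $(J,A)$ be the gadget of this ring. Let $J'$ be the smallest interval containing $A$, which is an option. Let $\alpha$ be the total weight of the lights at the plus positions of $A$. The gain of $J'$ is at least $\alpha-2-\Lambda$, and the best option has gain at least $0$.

Since $S$ is stable, the difference is either the whole ring or a union of separate paths with both ends in $T_f$. Its gain is the weight of the lights at its active nodes in $T_f$, minus the weight of the lights at its other active nodes, minus $\Lambda$ for each path. By (A1)--(A3), the first term is at most $\alpha+2(d+2)<3\Lambda$. In each of the following situations, some option is better by at least $1$.
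\begin{itemize}
\item The difference is empty. Then the gadget is not a switch, and $J'$ gains at least $1$.
\item It contains one of the two arcs between the copies of $J$. By (A2), such an arc has more than $k/2=10\Lambda$ active nodes outside $T_f$, so the gain is below $-1$.
\item It has at least two paths. Then the gain is at most $\alpha+2(d+2)-2\Lambda$.
\item It is one path that misses the working copy. Then the gain is at most $2(d+2)-\Lambda$.
\item It is one path that misses the other copy and contains $J'$. As it is not an option, it contains an active node next to $J$ and loses the light of that node.
\item It is one path that misses the other copy and does not contain $J'$. Then it misses a plus position of $A$. If it also avoids a minus position of $A$, which saves at most $2$, then it misses at least three plus positions of $A$.
\end{itemize}
A path that meets both copies contains an arc between them, so the list is complete.

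\medskip
\textit{Case 6b: There is no such dictator.}

We first spread the node weights over the edges. Each edge at a light $p$ gets $a^0(p)/3$. On a wire, let $\lambda_i$ be $\Lambda$ minus one third of the weight of the light at position $i$. The ring edges between positions $i$ and $i+1$ get
\[\psi_i=\tfrac12\sum_{l=0}^{D-1}(-1)^l\lambda_{i-l}.\]
Since $D$ is odd, $\psi_{i-1}+\psi_i=\lambda_i$. All lights have weights in $[1,2]$, and at most nine lights on a wire have weight other than $1$. So $\psi_i\ge\Lambda/2-2$.

The weight of each node is now the total weight of its edges. Define the \emph{cost} of a stable set as the weight of the edges that it does not cover. We have to lower the cost by at least $1$.

A ring is \emph{broken} if it has fewer than $D$ nodes of $S$. Such a ring has at least two uncovered edges. Choose an odd $\varphi$ such that, for each pair $\{x,-x\}$, the set $S$ agrees with $T_\varphi$ on at least half of the unbroken rings. Let $f=\pm x_j$ be a dictator nearest to $\varphi$, and let $\delta=\delta(\varphi)$.

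A ring is \emph{bad} if it is not over a centre and $S$ differs from $T_\varphi$ on it. Let there be $\beta_1$ broken and $\beta_2$ unbroken bad rings, and put $\beta=\beta_1+\beta_2$. In the present case $\beta>0$ or $\delta>0$.

Let $S'$ agree with $S$ on the rings over the centres and with $T_f$ on all other rings, and let it contain every light that can be added.

Call a light of $G_0$ \emph{affected} if it touches a centre, or has $j$ as a plug or as a padding label. By $\Gamma$-invariance, there are $O(N/m)+O(Nm^{-1/3})=o(N)$ affected lights. A light that is neither affected nor a test light is \emph{plain}. By the first rule of Step 5, a wire that is not a centre touches at most $10+1$ lights that are not plain.

We group the lights of $G$ into pairs $\{(p,x),(p,-x)\}$. There are $\pi=2^{M-1}$ pairs over each $p$, and each pair touches three rings. At most $11\beta$ pairs that are not plain touch a bad ring. We compare the costs of $S$ and $S'$ on four sets of edges.

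\textit{Ring edges.} Here $S'$ saves at least $(\Lambda-4)\beta_1$.

\textit{Edges at plain lights.} By~\eqref{eq:nb}, these cost nothing in $S'$. For each $\{x,-x\}$ there are at most $N/2$ unbroken bad rings. By Theorem~\ref{thm:lps}, at least $180\beta_2$ pairs over the links with $\theta=g_1,\dots,g_d$ have exactly one of their first two contacts on such a ring. At most $11\beta_2$ of these pairs are not plain, and at most $2d\beta_1$ have the other of the two contacts on a broken bad ring.

In each remaining pair, both lights have one neighbour in $S$ and one outside $S$. So the pair costs at least $2/3$ in $S$. Together with the ring edges, we save at least
\[(\Lambda-4)\beta_1+\tfrac23(169\beta_2-2d\beta_1)\ge100\beta.\]

\textit{Edges at affected lights.} A pair costs at most $4$. It costs no more in $S'$ than in $S$ unless one of its rings has changed. A changed ring is bad or lies in sheets where $\varphi\ne f$. So we lose at most $4$ for each affected pair at a bad ring, and at most $12\delta\pi\cdot o(N)$ on all other affected pairs together.

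\textit{Edges at unaffected test lights.} Let $p$ be such a light. If a pair over $p$ has three unbroken rings and each of its two lights has a neighbour in the stable set, then exactly three of its edges are uncovered, and it costs $1$. By~\eqref{eq:nb} and~\eqref{eq:test}, the pairs over $p$ cost exactly $\pi\Pr_x[f(x)\ne f(x^{Z_p})]$ in $S'$. In $S$ they cost at least $\pi\Pr_x[\varphi(x)\ne\varphi(x^{Z_p})]$, minus the number of those that touch a bad ring.

For any fixed set $Z_p$, the two probabilities differ by at most $2\delta$. There are at least $N/6$ unaffected test lights, and over them the distribution of $Z_p$ is still within $o(1)$ of that of a noise set. By Lemma~\ref{lem:noise}, the probability for $\varphi$ exceeds that for $f$ by at least $(c_1-o(1))\delta$ on average.

Adding up the four parts gives
\[a^0(S')-a^0(S)\ge100\beta-44\beta+\bigl(c_1/6-o(1)\bigr)\delta\pi N.\]
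Here $\beta$ and $\delta\pi$ are nonnegative integers, not both zero. For large $m$ and $N$, the right hand side is at least $1$.

\medskip
\textbf{Step 7: The conditions of Lemma~\ref{lem:walk}.}
From now on $m$ is fixed and constants may depend on it. Thus $n=\Theta(N)$, and both $R=2M$ and the number $X$ of exceptional forms are constants.

\textit{Condition (a).} Let $a$ be $0$-good. There are equally many dictators of each sign, so $\Phi(a)\le0$. By~\eqref{eq:gap}, the terms of~\eqref{eq:phi} for one block and one sheet add up to at least
\[K\Delta+|\eta^x|-3|\eta^x-\zeta^x|\ge\Delta+|\eta^x|-6\varepsilon.\]
Hence the sum of $\Delta+|\eta^x(a)|$ over all cells is $O(n^{-2})$.

The forms of type (iv) connect all cells. Indeed, the links among the couplers connect the cells of each sheet. By~\eqref{eq:test}, a test light $p$ joins the sheet $x$ at position $11$ to the sheet $-x^{Z_p}$ at position $12$. For every label there are two members of $\mathcal Z$ that differ only in that label, so these moves connect all sheets.

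Summing the errors along a path, we find that the weights of all copies of all $r_w$ are within $O(n^{-2})$ of one number $\mu>0$. Then~\eqref{eq:cell} gives $\|a-\mu a^0\|_1=O(1/n)$. The function $h$ is positively homogeneous and 1-Lipschitz in this norm, and $h(a)=h(a^1)=h(a^0)+O(n^{-2})$. So $|\mu-1|\,h(a^0)=O(1/n)$. Since $G$ is 4-colourable, $\|a^0\|_1\le4h(a^0)$. It follows that $\|a-a^0\|_1=O(1/n)$, and for large $n$ we may take $U_0=\{a:\|a-a^0\|_1\le1/2\}$.

\textit{Condition (b).} Let $a\in U$, and take a linear dependence among the non-exceptional forms that vanish at $a$. The forms of the forest couplers are the edges of a forest on the cells. Every other non-exceptional form involves a single cell.

Let $\tau$ be an edge of this forest that vanishes at $a$. Delete it, keep $a$ on the component that contains the copy of its coupler, and set all other weights to zero. All other forms in the dependence vanish at this vector. The value of $\tau$ is minus the weight of the coupler, which is not zero. So $\tau$ has coefficient zero.

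Only forms within single cells remain. Evaluate the dependence at the vector that equals $a^0$ on one cell and zero elsewhere. The ordinary forms vanish there, and by~\eqref{eq:values} the only form that does not is the special form of that cell. So its coefficient is zero as well.

\textit{Condition (c).} The vector $a^1$ is the same in all sheets and is $\Gamma$-invariant. Therefore $h_f(a^1)=h_{-f}(a^1)$, and by~\eqref{eq:pair} this value depends only on the sign $\sigma(f)$. By~\eqref{eq:values} and~\eqref{eq:phi} we have $\Phi(a^1)=0$. So all $h_f(a^1)$ are equal, and by Step 6 they equal $b$.

All special forms vanish at $a^1$. There are at least $N/(7\log_2N)$ blocks, and the switches of their forms $\zeta$ use all $m$ negative labels equally often. Each such switch has working copies for both dictators of its label. Hence $a^1$ is $L$-good with $L=N/(7m\log_2N)$.

Lemma~\ref{lem:walk} now gives $\rho(P(G))\ge L/(R+X+1)=\Omega(n/\log n)$. By Dirichlet's theorem there are infinitely many admissible primes $q$, which completes the proof.
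\end{proof}

\end{document}
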